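\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Partial Sparse Recovery: Polynomial-Time Guarantees\\ under Adversarial Erasures and Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M\in\{0,1\}^{m\times n}$ be a random design with $d$ ones per column on average, and let $y=Mx^*+e$ be noisy measurements of a $k$-sparse signal. An adversary erases or overwrites $b$ of the measurements. Some coordinates of $x^*$ are then lost: can the others be recovered efficiently? Kelner, Koehler, Meka and Rohatgi proved that all but $O(b)$ coordinates remain identifiable after erasures, when $d\asymp\log^2n$ and $b,k\le m/\mathrm{polylog}(n)$. They left open whether a polynomial-time algorithm exists. This paper answers the question with a linear program, $\ell_1$-penalized least absolute deviations. We show that 1) for every density $c\log n\le d\le m/2$, if $m\ge ck\log(en/k)$ and $b$ is at most a small constant fraction of $m$, the program recovers all but $O(b/d)$ coordinates without being told which measurements were attacked; and 2) if the erased positions are known and $k$ is at most a small multiple of $m/d$, any fraction $\beta<1$ of the measurements may be erased. Recovery is exact in the noiseless case and amplifies noise by a factor of optimal order otherwise. The set of lost coordinates depends only on $M$ and on the attacked positions. For $\log n\ll d\ll m$ and $k=o(m/d)$, the second result loses at most $(1+o(1))\frac md\log\frac1{1-\beta}$ coordinates. We prove that no design with as many nonzero entries does better, with any decoder.
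\end{abstract}

\section{Introduction}

Sparse linear regression seeks a vector with few nonzero entries from a small number of linear measurements \cite{CT}. In pooled experiments and in sketching, the design matrix is sparse as well \cite{GI}. Each coordinate of the signal then enters only a few measurements, and deleting them removes all information about it. When measurements may be missing or wrong, the most one can ask for is \emph{partial recovery}, meaning an accurate estimate outside a small set of coordinates.

The problem is as follows. The design $M\in\{0,1\}^{m\times n}$ has independent Bernoulli($p$) entries, so a column has $d=pm$ ones on average. An adversary who knows $M$ picks a $k$-sparse signal $x^*$, a set $B$ of $b$ rows, and a vector $e$ that is small outside $B$ and arbitrary on $B$. From $y=Mx^*+e$ we wish to estimate $x^*$ outside a small set $C$ that depends only on $M$ and $B$. We study the linear program
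\begin{equation}\label{eq:lp}
\hat x\in\arg\min_{x\in\R^n}\ \|x\|_1+\lambda\|M_Ox-y_O\|_1 ,
\end{equation}
known as the LAD-Lasso \cite{WLJ}, where $O$ is the set of rows that the decoder uses. The model covers three situations.
\begin{itemize}
\item \emph{Erasures.} The entries $y_B$ are missing. The decoder knows $B$ and takes $O\subseteq B^c$. This is the semi-random model of Kelner, Koehler, Meka and Rohatgi \cite{KKMR}.
\item \emph{Corruptions.} The entries $y_B$ are overwritten. The decoder does not know $B$ and uses all rows. This is regression with sparse binary features and adversarial labels.
\item \emph{No attack.} The set $B$ is empty. This is compressed sensing with a Bernoulli matrix.
\end{itemize}

For erasures, the authors of \cite{KKMR} proved that partial recovery is possible by exhaustive search, and posed the design of an efficient algorithm as an open problem \cite[Section 1.3]{KKMR}. We solve this problem, over a range of parameters wider than the one in which they proved identifiability. Our first result holds for corruptions as well as erasures. It allows every density from $d\asymp\log n$ to $d=m/2$, the optimal number $m\asymp k\log(en/k)$ of measurements, and a constant fraction of attacked rows. It loses $O(b/d)$ coordinates, which is the optimal order. Our second result concerns erasures at sparsity $k\lesssim m/d$. There we tolerate any fraction $\beta<1$ of erased rows and find the leading constant in the number of lost coordinates.

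\subsection{Notations and Assumptions}

Throughout, $2\le m\le n$, $1\le k\le n$, $0<p\le1/2$ and $d=pm$. A \emph{Bernoulli design} is a matrix with independent Bernoulli($p$) entries. For $x\in\R^n$ and $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. For a set $Q$ of rows, $M_Q$ and $y_Q$ are the restrictions to those rows. We write $\sigma_k(x)$ for the $\ell_1$ distance from $x$ to the $k$-sparse vectors, $\one$ for the all-ones vector, and $b=|B|$. Logarithms are natural.

Let $N(j)=\{i:M_{ij}=1\}$ and $N(S)=\bigcup_{j\in S}N(j)$. The following condition has a parameter $\varepsilon\in(0,1]$.

\begin{assumption}\label{ass}
For all $j\in[n]$ and all $S\subseteq[n]$,
\[
|N(j)|\le(1+\varepsilon)d,\qquad |N(S)|\ge m\bigl(1-(1-p)^{|S|}\bigr)-\varepsilon d|S| .
\]
\end{assumption}

A Bernoulli design with $d\ge6\varepsilon^{-2}\log n$ satisfies it with probability at least $1-2/n$ (Lemma~\ref{lem:ass}). We have not tried to optimize absolute constants.

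\subsection{Related Work}

The closest result is \cite[Theorem 1.4]{KKMR}. For a Bernoulli design with $d=\Theta(\log^2n)$, it says that the following holds with high probability. For every $B$ with $b\le m/\mathrm{polylog}(n)$ there is a set $C$ with $|C|\le2b$ such that
\[
\|z_{C^c}\|_2\le\mathrm{poly}(n)\,\|M_{B^c}z\|_\infty
\quad\text{for all $m/\mathrm{polylog}(n)$-sparse $z$.}
\]
For exact measurements the same authors obtain $|C|=O(b/d)$. Both $C$ and the estimate are computed by brute force. Halder et al.\ \cite{Halder} study a related question of identifiability, namely which part of a general signal is determined by sparsely corrupted measurements.

For dense Gaussian designs, the whole signal can be recovered after a constant fraction of erasures \cite{DLBB}, or of corruptions, by $\ell_1$ programs of the type \eqref{eq:lp} \cite{Li,KP}. For a sparse design such a conclusion is false once $b$ reaches the weight of a column.

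Sparse designs without an adversary are usually analyzed through lossless expansion. Our Lemma~\ref{lem:exp} is the argument of Berinde et al.\ \cite{BGIKS}, applied to a submatrix. For Bernoulli designs, Kueng and Jung \cite{KJ} proved recovery with constants that deteriorate as $p\to0$, and Abdalla \cite{Abdalla} used expansion to treat small $p$. Lossless expansion fails for sets much larger than $m/d$, so our main theorem needs another argument.

Partial recovery also appears in coding theory, in the error-reduction codes of Spielman \cite{Spielman}, and in noisy group testing \cite{Cheraghchi}. Xu and Hassibi \cite{XH} adapted expander decoding to real signals. Their decoder tests residuals for exact equality, so it does not provide the stability asked for in \cite{KKMR}.

Several of our tools are known. The pruning in Section~\ref{sec:simp} is a closure operation of the kind used for faulty networks \cite{Upfal} and in proof complexity \cite{AR}. Splitting a signal into a free part and a sparse part, and eliminating the former by a projection, is done by Liu, Yuan and Ye \cite{LYY} and by Bandeira, Scheinberg and Vicente \cite{BSV}. Lemma~\ref{lem:mean} is an elementary case of the estimates of Johnson and Schechtman \cite{JS}. Lemma~\ref{lem:dev} uses symmetrization and contraction as Plan and Vershynin \cite{PV} do for Gaussian matrices.

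\subsection{Organization}

Section~\ref{sec:simp} constructs the lost set and removes it from the problem. Section~\ref{sec:main} gives the recovery guarantees. Section~\ref{sec:lost} determines how many coordinates must be lost, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Simplification}\label{sec:simp}

A coordinate with few reliable measurements has to be given up. Its value is then unknown, so its other measurements become unreliable too, and this may force us to give up further coordinates. Given $B$ and a threshold $\eta\in(0,1)$, we follow this process to its end.

\begin{quote}
\textbf{Pruning.} Start with $C=\emptyset$ and $R=B^c$. While some column $j\notin C$ has $|N(j)\cap R|<\eta d$, add $j$ to $C$ and remove $N(j)$ from $R$.
\end{quote}

Columns are chosen by any fixed rule. With one counter per column, the running time is linear in $n$ plus the number of nonzero entries of $M$. From now on $C$ and $R$ denote the output. By construction,
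\begin{equation}\label{eq:prune}
R\cap B=\emptyset,\qquad R\cap N(C)=\emptyset,\qquad |N(j)\cap R|\ge\eta d\quad\text{for all }j\notin C .
\end{equation}
Each step removes fewer than $\eta d$ rows. Hence the sets $C',R'$ at any stage satisfy
\begin{equation}\label{eq:budget}
|N(C')|\le m-|R'|\le b+\eta d|C'| .
\end{equation}

We now split $x$ into the free part $x_C$ and the sparse part $x_{C^c}$. The orthogonal projection that eliminates the free part in \cite{LYY,BSV} would destroy the sparsity of $M$. Restriction to the rows in $R$ also eliminates it, because $M_Rx_C=0$, and keeps the design sparse.

The decoder does not have to perform this restriction. Let $\hat x$ solve \eqref{eq:lp} with any $O\supseteq R$, and hold its free part fixed. Then $\hat x_{C^c}$ minimizes
\begin{equation}\label{eq:reduced}
\|u\|_1+\lambda\|M_O(u-x^*_{C^c})-r_O\|_1,\qquad r=e+M(x^*_C-\hat x_C),
\end{equation}
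over all $u$ supported on $C^c$. However wrong $\hat x_C$ is, we have $r_R=e_R$. So \eqref{eq:reduced} is a regression problem with outliers only on $O\setminus R$, in which every coordinate has at least $\eta d$ reliable measurements.

\section{Main Results}\label{sec:main}

We begin with a deterministic bound. Its hypothesis is a null space inequality in which the reliable rows count positively and the other rows negatively.

\begin{theorem}\label{thm:det}
Let $R\subseteq O\subseteq[m]$. Suppose that for all $z$ supported on $C^c$ and all $|S|\le k$,
\begin{equation}\label{eq:nsp}
2\|z_S\|_1\le\tfrac12\|z\|_1+\lambda\bigl(\|M_Rz\|_1-\|M_{O\setminus R}z\|_1\bigr).
\end{equation}
Then for all $x^*\in\R^n$ and $e\in\R^m$, every solution of \eqref{eq:lp} satisfies
\begin{equation}\label{eq:error}
\|(\hat x-x^*)_{C^c}\|_1\le4\sigma_k(x^*_{C^c})+4\lambda\|e_R\|_1 .
\end{equation}
\end{theorem}

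The bound involves neither $x^*_C$ nor $e_B$. The next theorem is our main result. It shows that a Bernoulli design satisfies \eqref{eq:nsp} for all attacks at once, and that pruning stops early.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\beta_0>0$ with the following property. Let $M$ be a Bernoulli design with $d\ge c_0\log n$ and $m\ge c_0k\log(en/k)$. Put
\[
K=\max\{k,\lceil m/d\rceil\},\qquad \lambda_0=50\sqrt{\frac{K}{dm}},\qquad \eta=0.999 .
\]
With probability at least $1-4/n$, Assumption~\ref{ass} holds with $\varepsilon=1/2000$, and for every $B$ with $b\le\beta_0m$,
\begin{itemize}
\item $|C|\le4000\,b/d\le m/d$;
\item \eqref{eq:nsp}, and hence \eqref{eq:error}, holds for every $O\supseteq R$ and every $\lambda\in[\lambda_0,2\lambda_0]$.
\end{itemize}
\end{theorem}

The choice $O=[m]$ handles corruptions, and the choice $O=B^c$ handles erasures. In both cases the decoder solves one linear program whose parameter $\lambda$ does not depend on $B$. When $B$ is known, pruning also tells the user which coordinates to trust.

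The number of measurements is optimal, since a bound of the form \eqref{eq:error} requires $m\gtrsim k\log(n/k)$ even without an attack \cite{DIPW}. The order of $|C|$ is optimal as well, since $b$ rows can cover $\lfloor b/(2d)\rfloor$ columns entirely.

In the rest of this section we work on the event of Theorem~\ref{thm:main}. For erasures, one can go on to estimate the free part by a second linear program:
\begin{equation}\label{eq:back}
\tilde x\in\arg\min\bigl\{\|M_{B^c}x-y_{B^c}\|_1:\ x_{C^c}=\hat x_{C^c}\bigr\}.
\end{equation}

\subsection{Noiseless Case $e_{B^c}=0$}

If $x^*$ is $k$-sparse, \eqref{eq:error} gives $\hat x_j=x^*_j$ for every $j\notin C$, whatever is written on the attacked rows.

For erasures, more is true. Call a coordinate \emph{identifiable} if any two $k$-sparse signals with the same measurements on $B^c$ agree in it. Suppose $|C|\le2k$, which is automatic when $k\ge m/d$. Then $\tilde x$ is correct in \emph{every} identifiable coordinate. Indeed, the minimum in \eqref{eq:back} is zero, so $z=\tilde x-x^*$ is supported on $C$ and satisfies $M_{B^c}z=0$. Thus $z$ is the difference of two $k$-sparse signals with the same measurements, and it vanishes in each identifiable coordinate.

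\subsection{Noisy Case $e_{B^c}\neq0$}

For a $k$-sparse signal, \eqref{eq:error} implies
\[
\|(\hat x-x^*)_{C^c}\|_2\le400\sqrt{Km/d}\ \|e_{B^c}\|_\infty .
\]
Taking $d=\Theta(\log^2n)$ gives the guarantee of \cite{KKMR} in polynomial time, which answers their question.

We can also compare the decoder with the best possible one, for the given matrix and the given erasures. For a seminorm $\ell$ on $\R^n$ and a noise level $\nu>0$, the \emph{worst-case error} of a decoder is the supremum of $\ell(\text{estimate}-x^*)$ over $k$-sparse $x^*$ and $\|e_{B^c}\|_1\le\nu$. Let $\mathrm{OPT}(\ell,\nu)$ be its infimum over all functions of $y_{B^c}$, efficient or not.

\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:main}, let $R\subseteq O\subseteq B^c$.
\begin{itemize}
\item[(a)] For $\ell(z)=\|z_{C^c}\|_1$, the worst-case error of $\hat x$ is at most $1200\,\mathrm{OPT}(\ell,\nu)$.
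\item[(b)] If $|C|\le2k$, then for every seminorm $\ell$ the worst-case error of $\tilde x$ is at most $(2+24\lambda d)\,\mathrm{OPT}(\ell,\nu)$.
\end{itemize}
\end{theorem}

The factor in (b) is $O(1+\sqrt{kd/m})$. For $k=O(m/d)$, one polynomial-time estimator is therefore within a constant of optimal for all seminorms at once, including the error in any single coordinate.

Random noise averages out, and least squares on the pruned design takes advantage of this.

\begin{theorem}\label{thm:lasso}
In the setting of Theorem~\ref{thm:main}, fix $M$, an erased set $B$ and a $k$-sparse $x^*$. Let the $e_i$, $i\notin B$, be independent with $\E\exp(te_i)\le\exp(\tau^2t^2/2)$ for all $t$, where $\tau>0$. Let $\bar x$ minimize $\frac12\|M_Rx-y_R\|_2^2+\mu\|x\|_1$ with $\mu=12\tau\sqrt{d\log n}$. With probability at least $1-2/n$ over the noise,
\[
\|(\bar x-x^*)_{C^c}\|_1\le c_1\tau k\sqrt{\frac{\log n}{d}},
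\]
where $c_1$ is an absolute constant.
\end{theorem}

This is the usual rate of the Lasso on an orthogonal design with columns of norm $\sqrt d$ and no erasures.

\section{The Number of Lost Coordinates}\label{sec:lost}

Theorem~\ref{thm:main} needs a threshold $\eta$ close to one, because reliable rows must outweigh unreliable ones. With erasures the decoder can discard the unreliable rows, so a small threshold suffices. Put
\[
L(\beta)=\log\frac1{1-\beta}.
\]

\begin{theorem}\label{thm:sharp}
Fix $\beta\in(0,1)$ and $\gamma\in(0,1]$, and let
\[
\eta=\frac{\gamma(1-\beta)}{5(1+L(\beta))} .
\]
Suppose that Assumption~\ref{ass} holds with $\varepsilon=\eta/64$ and that $k\le\eta m/(32d)$. Then for every $B$ with $b\le\beta m$,
\[
|C|\le(1+\gamma)\,\frac md\,L(b/m),
\]
and \eqref{eq:error} holds for $O=R$ and every $\lambda\ge2/(\eta d)$.
\end{theorem}

For fixed $\beta$ and $\gamma$, the hypotheses are met with high probability by a Bernoulli design with $d\asymp\log n$ and $m\asymp k\log n$. The following converse applies to every matrix, with arbitrary real entries.

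\begin{theorem}\label{thm:lower}
Let $A\in\R^{m\times n}$ have at most $dn$ nonzero entries. Let $0<b<m$ and $L=L(b/m)$. Then some $b$ rows contain all nonzero entries of at least
\[
\Bigl\lfloor\frac md\,L\cdot\frac{1-p}{1+L/(pn)}\Bigr\rfloor
\]
columns. After these rows are erased, the measurements do not depend on the corresponding coordinates.
\end{theorem}

Fix $\beta$, and let $\log n\ll d\ll m$ and $k=o(m/d)$. We may let $\gamma\to0$ slowly in Theorem~\ref{thm:sharp}. In Theorem~\ref{thm:lower}, $p\to0$ and $pn\ge d\to\infty$. Hence the number of coordinates that an adversary destroys by erasing a fraction $\beta$ of the rows is
\begin{equation}\label{eq:law}
(1+o(1))\,\frac md\,\log\frac1{1-\beta}.
\end{equation}
This is the best value over all designs with $(1+o(1))dn$ nonzero entries and all decoders. A random design attains it with a linear program.

The condition $k=o(m/d)$ is needed for \eqref{eq:law} to hold for a Bernoulli design. Fix $u>0$, and let $z$ have $k\sim um/(2d)$ entries equal to $1$ and $k$ entries equal to $-1$. The fraction of rows with $(Mz)_i=0$ tends to the probability that two independent Poisson($u/2$) variables are equal, which exceeds $e^{-u}$. Erasing the other rows makes about $um/d$ coordinates unidentifiable, although $L(b/m)$ has a limit smaller than $u$.

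\section{Conclusion and Future Work}\label{sec:concl}

Partial recovery from a sparse random design is possible in polynomial time. At every density above $c_0\log n$ ones per column, and with the optimal number of measurements, one linear program withstands a constant fraction of erased or corrupted rows. It gives up only $O(b/d)$ coordinates. For erasures at sparsity $o(m/d)$, any fraction below one is tolerated and the loss is given by \eqref{eq:law}.

Two questions remain. We do not know the largest fraction of corruptions that \eqref{eq:lp} tolerates, and our $\beta_0$ is very small. Our results also do not cover erasure fractions close to one when $k\gg m/d$.

\appendix
\section*{Appendix A. Proofs of Theorem~\ref{thm:det} and Theorem~\ref{thm:main}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:det}]
Let $z=(\hat x-x^*)_{C^c}$, and let $S$ index the $k$ entries of $x^*_{C^c}$ that are largest in absolute value. Compare $\hat x_{C^c}$ with $x^*_{C^c}$ in \eqref{eq:reduced}:
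\[
0\ge\bigl(\|x^*_{C^c}+z\|_1-\|x^*_{C^c}\|_1\bigr)+\lambda\bigl(\|M_Oz-r_O\|_1-\|r_O\|_1\bigr).
\]
By the triangle inequality on $S$ and on $S^c$, the first bracket is at least $\|z\|_1-2\|z_S\|_1-2\sigma_k(x^*_{C^c})$. Since $r_R=e_R$, the second is at least $\|M_Rz\|_1-2\|e_R\|_1-\|M_{O\setminus R}z\|_1$. With \eqref{eq:nsp} we get $0\ge\frac12\|z\|_1-2\sigma_k(x^*_{C^c})-2\lambda\|e_R\|_1$.
\end{proof}

The plan for Theorem~\ref{thm:main} is as follows. Lemma~\ref{lem:mean} splits any $z$ into a part $h$ with large entries and a part $v$ with small entries, both controlled by $\E\|Mz\|_1$. Lemma~\ref{lem:dev} shows that $\|Mz\|_1$ is uniformly close to its mean. It remains to show that the rows outside $R$ carry little of this norm. For $v$ this holds for any small set of rows (Lemma~\ref{lem:rows}). For $h$ it is what pruning provides.

\begin{lemma}\label{lem:ass}
If $d\ge6\varepsilon^{-2}\log n$, a Bernoulli design satisfies Assumption~\ref{ass} with probability at least $1-2/n$. Moreover, Assumption~\ref{ass} implies
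\begin{equation}\label{eq:bonf}
|N(S)|\ge\bigl(1-\varepsilon-p(|S|-1)/2\bigr)d|S|\qquad\text{for all }S.
\end{equation}
\end{lemma}

\begin{proof}
By the Chernoff bound, $\PP(|N(j)|>(1+\varepsilon)d)\le\exp(-\varepsilon^2d/3)\le n^{-2}$. If $|S|=t$, then $|N(S)|$ is binomial with mean $m(1-(1-p)^t)\le dt$. It falls below its mean by more than $\varepsilon dt$ with probability at most $\exp(-\varepsilon^2dt/2)\le n^{-3t}$. The total failure probability is at most $1/n+\sum_{t\ge1}n^{-2t}\le2/n$. Finally, \eqref{eq:bonf} follows from $1-(1-p)^t\ge pt-\binom t2p^2$.
\end{proof}

For $h,v\in\R^n$ define
\[
W_0(h,v)=d\|h\|_1+d|\one^Tv|+\sqrt{dm}\,\|v\|_2,\qquad
W(h,v)=W_0(h,v)+\sqrt{dm/K}\,\|v\|_1 .
\]

\begin{lemma}\label{lem:mean}
For every $z\in\R^n$ there is a set $H$ such that $h=z_H$ and $v=z_{H^c}$ satisfy $W_0(h,v)\le22\,\E\|Mz\|_1$.
\end{lemma}

\begin{proof}
Assume $z\ne0$. Let $a,a'$ be independent copies of a row of $M$. Put $Y=(\sum_ja_jz_j^2)^{1/2}$ and $w=\E Y$. Each $a_j-a_j'$ is distributed as a random sign times an independent Bernoulli variable of mean $2p(1-p)\ge p$. Khintchine's inequality gives $\E|\langle a-a',z\rangle|\ge w/\sqrt3$, so
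\[
w\le2\sqrt3\,\E|\langle a,z\rangle| .
\]
Let $H=\{j:|z_j|>2w\}$. If $a_j=1$ for some $j\in H$, then $Y>2w$. By Markov's inequality, $(1-p)^{|H|}\ge1/2$. For $j\in H$, the event that $j$ is the only index of $H$ with $a_j=1$ therefore has probability at least $p/2$. These events are disjoint, and $Y\ge|z_j|$ on the $j$th one. Hence $p\|h\|_1\le2w$.

Next let $V=(\sum_ja_jv_j^2)^{1/2}\le Y$ and $s^2=\E V^2=p\|v\|_2^2$. As $\|v\|_\infty\le2w$, we have $\E V^4\le s^4+4w^2s^2$. H\"older's inequality gives
\[
s^6\le(\E V)^2\,\E V^4\le w^2(s^4+4w^2s^2),
\]
which forces $s\le2w$. Lastly, $p|\one^Tv|\le|\E\langle a,z\rangle|+p\|h\|_1\le\E|\langle a,z\rangle|+2w$. Adding the three bounds,
\[
W_0(h,v)/m\le6w+\E|\langle a,z\rangle|\le22\,\E|\langle a,z\rangle| . \qedhere
\]
\end{proof}

Let $\|g\|_{(K)}$ be the Euclidean norm of the $K$ entries of $g$ that are largest in absolute value. All other entries are at most $\|g\|_{(K)}/\sqrt K$ in absolute value, so
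\begin{equation}\label{eq:dual}
|\langle g,v\rangle|\le\|g\|_{(K)}\bigl(\|v\|_2+\|v\|_1/\sqrt K\bigr).
\end{equation}
Let $\bar M=M-p\one\one^T$ be the centered design.

\begin{lemma}\label{lem:tail}
Fix $\xi\in\{0,\pm1\}^m$ and $\theta\in(0,1]$, and let $g=\bar M^T\xi$. Then
\begin{align*}
\PP(\|g\|_\infty>\theta d)&\le2n\exp(-\theta^2d/4),\\
\PP\bigl(\|g\|_\infty\le3d,\ \|g\|_{(K)}>\theta\sqrt{dm}\bigr)&\le\exp\bigl(K\log(3en/K)-\theta^2m/8\bigr).
\end{align*}
\end{lemma}

\begin{proof}
The $g_j$ are independent. Each is a sum of independent centered terms bounded by $1$, with total variance at most $d$. Bernstein's inequality gives $\PP(|g_j|\ge t)\le2\exp(-t^2/(4d))$ for $0\le t\le3d$. This proves the first bound.

Put $Y_j=\min\{|g_j|,3d\}^2/(8d)$. Then $\PP(Y_j\ge x)\le2\exp(-2x)$ for all $x\ge0$, so $\E\exp(Y_j)\le3$. For a set $T$ of size $K$, it follows that $\PP(\sum_{j\in T}Y_j>\theta^2m/8)\le3^K\exp(-\theta^2m/8)$. There are at most $(en/K)^K$ such sets.
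\end{proof}

We now fix the constants. Let $\delta=10^{-3}$, choose $\rho\in(0,1)$ with $\rho\log(2e/\rho)\le\delta^2/16$, and put $\beta_0=\delta\rho/5$. In particular $\rho\le\delta$ and $\beta_0\le\delta^2/8$. The constant $c_0$ is taken large in terms of $\delta$. Since $\lceil m/d\rceil\le2m/d$ and $\log(en)\le3\log n$, the hypotheses of Theorem~\ref{thm:main} give
\begin{equation}\label{eq:size}
K\log(3en/K)\le18m/c_0,\qquad m\ge d\ge c_0\log n .
\end{equation}
The next two lemmas assume \eqref{eq:size}.

\begin{lemma}\label{lem:dev}
With probability at least $1-1/n$, for all $h,v\in\R^n$,
\[
\bigl|\|M(h+v)\|_1-\E\|M(h+v)\|_1\bigr|\le\delta W(h,v).
\]
\end{lemma}

\begin{proof}
Let $\mathcal T=\{h+v:W(h,v)\le1\}$ and $Z=\sup_{z\in\mathcal T}|\|Mz\|_1-\E\|Mz\|_1|$. Let $\xi$ be a vector of independent uniform signs, independent of $M$. For a convex nondecreasing $\Psi:\R_+\to\R_+$, symmetrization and then the contraction inequality \cite[Theorem 4.12]{LT}, applied to $t\mapsto|t|$, give
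\[
\E\Psi(Z/4)\le\E\Psi\Bigl(\frac12\sup_{z\in\mathcal T}\Bigl|\sum_i\xi_i|(Mz)_i|\Bigr|\Bigr)
\le\E\Psi\Bigl(\sup_{z\in\mathcal T}|\xi^TMz|\Bigr).
\]
With $g=\bar M^T\xi$ we have $\xi^TMz=\langle g,z\rangle+p(\one^T\xi)(\one^Tz)$. By \eqref{eq:dual}, the last supremum is at most
\[
G=\frac{\|g\|_\infty}{d}+\frac{|\one^T\xi|}{m}+\frac{\|g\|_{(K)}}{\sqrt{dm}} .
\]
Since $\|g\|_\infty\le m$, we always have $G\le3n$. Put $\theta=\delta/24$. Lemma~\ref{lem:tail}, applied conditionally on $\xi$, and Hoeffding's inequality give
\[
\PP(G>\delta/8)\le2n\exp(-\theta^2d/4)+2\exp(-\theta^2m/2)+\exp\bigl(K\log(3en/K)-\theta^2m/8\bigr).
\]
By \eqref{eq:size}, this is at most $\delta/(24n^2)$ for large $c_0$. Taking $\Psi(x)=(x-\delta/8)_+$, we conclude that
\[
\PP(Z>\delta)\le\frac8\delta\,\E\Psi(Z/4)\le\frac8\delta\cdot3n\,\PP(G>\delta/8)\le\frac1n .
\]
The claim follows by homogeneity.
\end{proof}

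\begin{lemma}\label{lem:rows}
Outside an event of probability at most $1/n$, the following holds. If all columns of $M$ have at most $2d$ ones, then for every set $Q$ of at most $\rho m$ rows and every $v\in\R^n$,
\[
\|\bar M_Qv\|_1\le\delta\sqrt{dm}\,\bigl(\|v\|_2+\|v\|_1/\sqrt K\bigr).
\]
\end{lemma}

\begin{proof}
The left side equals $\langle\bar M^T\xi,v\rangle$ for some $\xi\in\{0,\pm1\}^m$ supported on $Q$. By \eqref{eq:dual}, it suffices that $\|\bar M^T\xi\|_{(K)}\le\delta\sqrt{dm}$ for all $\xi\in\{0,\pm1\}^m$ with at most $\rho m$ nonzero entries. There are at most $(2e/\rho)^{\rho m}\le\exp(\delta^2m/16)$ such vectors. The bound on the columns gives $\|\bar M^T\xi\|_\infty\le3d$. By Lemma~\ref{lem:tail}, the failure probability is at most $\exp(K\log(3en/K)-\delta^2m/16)$, which is at most $1/n$ for large $c_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
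Here $\eta=1-\delta$ and $\varepsilon=\delta/2$. With probability at least $1-4/n$, Assumption~\ref{ass} and the conclusions of Lemmas~\ref{lem:dev} and~\ref{lem:rows} all hold. None of them refers to $B$. Fix such an $M$ and any $B$ with $b\le\beta_0m$.

\emph{The size of $C$.} If pruning reaches $t$ columns, then \eqref{eq:budget} and \eqref{eq:bonf} give
\[
\bigl(\delta-p(t-1)\bigr)\,dt/2\le b .
\]
Suppose it reaches $t=\lfloor4b/(\delta d)\rfloor+1$. Then $p(t-1)\le4\beta_0/\delta\le\delta/2$, so $t\le4b/(\delta d)$, a contradiction. Hence $|C|\le4000\,b/d\le m/d$.

Let $Q=[m]\setminus R$. By \eqref{eq:budget}, $|Q|\le5b/\delta\le\rho m$. By \eqref{eq:prune}, each column outside $C$ has at most $(1+\varepsilon)d-\eta d\le2\delta d$ ones in $Q$.

\emph{The inequality \eqref{eq:nsp}.} Let $z$ be supported on $C^c$, and split it as $z=h+v$ by Lemma~\ref{lem:mean}. Write $W_0$ and $W$ for the values at $(h,v)$. Lemmas~\ref{lem:mean} and~\ref{lem:dev} give
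\[
\|Mz\|_1\ge W_0/22-\delta W .
\]
The vector $h$ is supported on $C^c$, so $\|M_Qh\|_1\le2\delta d\|h\|_1$. Together with $p|Q|\le\delta d$ and Lemma~\ref{lem:rows}, this yields
\[
\|M_Qz\|_1\le\|M_Qh\|_1+p|Q|\,|\one^Tv|+\|\bar M_Qv\|_1\le2\delta W .
\]
Since $O\setminus R\subseteq Q$ and $\|v\|_1\le\|z\|_1$,
\[
\|M_Rz\|_1-\|M_{O\setminus R}z\|_1\ge\|Mz\|_1-2\|M_Qz\|_1
\ge\frac{W_0}{22}-5\delta W
\ge\frac{W_0}{25}-5\delta\sqrt{\frac{dm}K}\,\|z\|_1 .
\]
On the other hand, $K\ge m/d$ means $1/d\le\sqrt{K/(dm)}$. So for $|S|\le k$,
\[
\|z_S\|_1\le\|h\|_1+\sqrt K\|v\|_2\le\sqrt{K/(dm)}\;W_0 .
\]
For $\lambda\in[\lambda_0,2\lambda_0]$, the last two displays give
\[
\lambda\bigl(\|M_Rz\|_1-\|M_{O\setminus R}z\|_1\bigr)\ge2\|z_S\|_1-500\,\delta\|z\|_1 .
\]
As $500\,\delta=1/2$, this is \eqref{eq:nsp}.
\end{proof}

\section*{Appendix B. Proofs of Theorems~\ref{thm:opt}, \ref{thm:lasso}, \ref{thm:sharp} and \ref{thm:lower}}

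\begin{proof}[\bf Proof of Theorem~\ref{thm:opt}]
Write $A=M_{B^c}$, and write $e$ for $e_{B^c}$. Let
\[
\omega=\sup\{\ell(z):\ z\text{ is $2k$-sparse},\ \|Az\|_1\le1\}.
\]
A $2k$-sparse $z$ with $\|Az\|_1\le2\nu$ is a difference $x-x'$ of $k$-sparse vectors. The data $A(x+x')/2$ can arise from either of them, so every decoder errs by at least $\ell(z)/2$ on one of the two. Hence $\mathrm{OPT}(\ell,\nu)\ge\omega\nu$.

(a) By \eqref{eq:error} the error is at most $8\lambda_0\nu$, so it suffices to prove $\omega\ge\lambda_0/150$. For large $c_0$ there are at least $k$ columns outside $C$. If $k<m/d$, a unit coordinate vector outside $C$ gives $\omega\ge1/(2d)$, while $\lambda_0\le50\sqrt2/d$. If $k\ge m/d$, put independent random signs on $k$ columns outside $C$. The resulting $z$ has $\E\|Mz\|_2^2\le2dk$, so some choice of signs has $\|Az\|_1\le\sqrt{2dkm}$. Then $\omega\ge\sqrt{k/(2dm)}=\lambda_0/(50\sqrt2)$.

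(b) We may assume $\omega<\infty$. By homogeneity, $\ell(z')\le\omega\|Az'\|_1$ for every $2k$-sparse $z'$. Let $z=\tilde x-x^*$ and $u=z_{C^c}$, so that $\|u\|_1\le4\lambda\nu$. The vector $x^*+u$ is feasible in \eqref{eq:back}. Therefore
\[
\|Az-e\|_1\le\|Au-e\|_1\le2d\|u\|_1+\nu,
\qquad\text{and so}\qquad \|Az_C\|_1\le4d\|u\|_1+2\nu .
\]
The vector $z_C$ is $2k$-sparse, and each unit coordinate vector has seminorm at most $2d\omega$. Thus
\[
\ell(z)\le\omega\|Az_C\|_1+2d\omega\|u\|_1\le(2+24\lambda d)\,\omega\nu . \qedhere
\]
\end{proof}

The next lemma follows \cite{BGIKS}. It applies after pruning because deleting rows creates no new overlaps between columns.

\begin{lemma}\label{lem:exp}
Let Assumption~\ref{ass} hold with $2\varepsilon+pk\le\eta/16$. For every $z$ supported on $C^c$ there is a set $P\subseteq R$ of at most $2kd$ rows such that
\[
\|z_S\|_1\le\tfrac14\|z\|_1+\frac{\|M_Pz\|_1}{\eta d}\qquad\text{for all }|S|\le k .
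\]
\end{lemma}

\begin{proof}
Define the overlap of a set $T$ of columns by $\mathrm{ov}(T)=\sum_{j\in T}|N(j)|-|N(T)|$. By Assumption~\ref{ass} and \eqref{eq:bonf},
\[
\mathrm{ov}(T)\le(2\varepsilon+pk)d|T|\le\eta d|T|/16\qquad\text{when }|T|\le2k .
\]
Order the columns outside $C$ by decreasing $|z_j|$, and cut them into consecutive blocks $T_0,T_1,\dots$ of size $k$, the last possibly smaller. Let $P=R\cap N(T_0)$. For $j\in T_0$, let $c_j$ count the rows of $R\cap N(j)$ that meet an earlier column. In each row of $P$, bound $|(Mz)_i|$ from below by the absolute value of its first term minus those of the others. Summing over $P$ and using \eqref{eq:prune},
\[
\|M_Pz\|_1\ge\eta d\|z_{T_0}\|_1-2\sum_{j\in T_0}c_j|z_j|-\sum_{l\ge1}\sum_{j\in T_l}|N(j)\cap P|\,|z_j| .
\]
The sum of the first $t$ numbers $c_j$ is at most the overlap of the first $t$ columns, hence at most $\eta dt/16$. Summation by parts gives $\sum_{j\in T_0}c_j|z_j|\le\eta d\|z\|_1/16$.

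For $l\ge1$ we have $\sum_{j\in T_l}|N(j)\cap P|\le\mathrm{ov}(T_0\cup T_l)\le\eta dk/8$, and $|z_j|\le\|z_{T_{l-1}}\|_1/k$ for $j\in T_l$. So the double sum is at most $\eta d\|z\|_1/8$. Altogether $\|M_Pz\|_1\ge\eta d(\|z_{T_0}\|_1-\|z\|_1/4)$. Finally, $\|z_S\|_1\le\|z_{T_0}\|_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lasso}]
We first claim that, with $\Gamma=25\sqrt{80}$, all $z$ supported on $C^c$ and all $|S|\le k$ satisfy
\begin{equation}\label{eq:compat}
\|z_S\|_1\le\tfrac14\|z\|_1+\Gamma\sqrt{k/d}\,\|M_Rz\|_2 .
\end{equation}
If $pk\le1/40$, then $2\varepsilon+pk\le\eta/16$, and \eqref{eq:compat} follows from Lemma~\ref{lem:exp} and $\|M_Pz\|_1\le\sqrt{2kd}\,\|M_Rz\|_2$. Otherwise $K\le80k$. Then \eqref{eq:compat} follows from \eqref{eq:nsp} with $O=R$ and $\lambda=\lambda_0$, and from $\|M_Rz\|_1\le\sqrt m\,\|M_Rz\|_2$.

Each column has at most $2d$ ones. By the sub-Gaussian tail bound, $\|M_R^Te_R\|_\infty\le\mu/4$ with probability at least $1-2n\cdot n^{-9/4}\ge1-2/n$. Assume this event. Let $z=(\bar x-x^*)_{C^c}$, let $S$ be the support of $x^*_{C^c}$, and put $t=\|M_Rz\|_2$. The columns in $C$ vanish on $R$, so comparing $\bar x$ with $x^*_{C^c}$ gives
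\[
\tfrac12t^2+\mu\bigl(\|z\|_1-2\|z_S\|_1\bigr)\le\langle M_R^Te_R,z\rangle\le\tfrac\mu4\|z\|_1 .
\]
By \eqref{eq:compat},
\[
\tfrac\mu4\|z\|_1\le2\mu\Gamma\sqrt{k/d}\;t-\tfrac12t^2\le2\mu^2\Gamma^2k/d .
\]
This is the assertion with $c_1=96\,\Gamma^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
We have $2\varepsilon+pk\le\eta/16$. Lemma~\ref{lem:exp} gives \eqref{eq:nsp} for $O=R$ and $\lambda\ge2/(\eta d)$, and Theorem~\ref{thm:det} gives \eqref{eq:error}.

To bound $|C|$, put $L=L(b/m)$, $\alpha=1-b/m=e^{-L}$ and $\zeta=\eta+\varepsilon$. The function $\beta\mapsto(1-\beta)/(1+L(\beta))$ is decreasing, so
\[
\zeta\le\frac{\gamma\alpha}{4(1+L)} .
\]
Let $C'$ be the pruned set at any stage, and put $u=p|C'|$. Assumption~\ref{ass} and \eqref{eq:budget} give $1-e^{-u}-\varepsilon u\le b/m+\eta u$. In other words,
\[
f(u):=\alpha-e^{-u}-\zeta u\le0 .
\]
Using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we find
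\begin{align*}
f((1+\gamma)L)&=\alpha(1-e^{-\gamma L})-\zeta(1+\gamma)L\ge\frac{\alpha\gamma L}{1+L}-2\zeta L\ge0,\\
f(2L+1)&=\alpha(1-e^{-L-1})-\zeta(2L+1)>\frac\alpha2-2\zeta(1+L)\ge0 .
\end{align*}
Since $f$ is concave, it is positive on $((1+\gamma)L,\,2L+1]$, an interval of length at least one. During pruning, $u$ starts at zero, grows in steps of $p\le1/2$, and never enters this interval. Hence $p|C|\le(1+\gamma)L$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $t$ be the integer in the statement, and assume $t\ge1$. Its definition gives $tp\le L(1-p-t/n)$. In particular $t<(1-p)n$, so $q=pn/(n-t)$ is less than one, and
\[
\frac{tq}{1-q}=\frac{tp}{1-p-t/n}\le L .
\]
Choose a set of $t$ columns uniformly at random. A row with $s$ nonzero entries vanishes on all of them with probability
\[
\prod_{l=0}^{t-1}\Bigl(1-\frac s{n-l}\Bigr)_+\ge\Bigl(1-\frac s{n-t}\Bigr)_+^t .
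\]
The right side is convex and nonincreasing in $s$, and the average of $s$ over the rows is at most $pn$. By Jensen's inequality, the expected number of such rows is at least
\[
m(1-q)^t\ge m\exp\bigl(-tq/(1-q)\bigr)\ge me^{-L}=m-b .
\]
So for some choice of $t$ columns, all their nonzero entries lie in at most $b$ rows.
\end{proof}

\end{document}
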